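# A Sharp Width Law for Universal Wave Propagation on Changing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph neural networks compress the history of a graph signal into a few hidden channels per node. For STORM, a recent architecture built on the graph wave equation, universality has been stated only for a fixed graph and without a bound on the number of channels. In this work, we prove universality for arbitrary changes of topology and determine the optimal width. With labelled nodes, $c$ input features of modulus of continuity $\omega$, and causal targets of modulus $\Omega$, the optimal worst-case error at width $d$ lies between $\frac12\Omega(\omega(c\kappa/(2d+\Delta)))$ and $\frac12\Omega(\omega(c\kappa/(2d-\Delta)))$. Here $\kappa$ is a cut ratio of the temporal graph, and $\Delta$ is an explicit constant that does not depend on the number of snapshots. One undamped layer attains the upper bound, while the lower bound allows depth, dissipation and learned edge resistances. If all snapshots are connected, both bounds are independent of the graph and of its size. For unlabelled nodes, we give a necessary and sufficient condition for approximation.

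## 1 Introduction

Learning on temporal graphs requires information to be stored over time and transported between nodes. A recurrent message-passing network does both with a hidden state of fixed dimension. The resulting bottleneck is known as over-squashing [2], and it has both a spatial and a temporal side [18].

Oscillators are an effective form of memory for this purpose. Networks of oscillators approximate continuous causal operators on time series [14], and upper bounds on their error are known [9]. Gravina et al. [7] bring these dynamics to temporal graphs with STORM. Their Theorem 3.4 states that STORM is universal on a fixed graph when the inputs discriminate the nodes.

That theorem leaves three questions open. Its proof uses the eigenvectors of a single Laplacian, and the case of changing topologies is left unresolved [7, Appendix C.6]. It does not relate accuracy to width. Finally, its hypothesis on the inputs is too weak as worded (Section 3.2), so the class of approximable operators remains to be identified.

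In this work, we address all three questions. Our contributions are as follows. **(i)** We prove that a single STORM layer is universal under arbitrary switching, including disconnected snapshots, with one set of parameters for a whole family of temporal graphs. **(ii)** We determine the width required for a given worst-case accuracy up to an additive term that does not depend on the accuracy. For Lipschitz inputs and targets, the leading term is exactly $c\kappa/(4\varepsilon)$. **(iii)** For node-wise forcing, we characterize the approximable operators without assuming that nodes can be told apart. Appendix A discusses earlier work and the origin of the tools we use.

## 2 STORM on Changing Topologies

### 2.1 Preliminaries

Fix nodes $V=\{1,\dots,n\}$ and times $0=t_0<\dots<t_M=T$, and put $I_k=(t_{k-1},t_k]$. A *temporal graph* is a sequence $G=(G_1,\dots,G_M)$ of undirected graphs on $V$ with positive edge weights. For $t\in I_k$, the matrix $L(t)=L_k$ is the Laplacian of $G_k$. We fix a finite nonempty family $\mathfrak G$ of temporal graphs. It may consist of one graph or, for example, of all unweighted ones. Vectors and matrices carry the entrywise maximum norm.

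A STORM layer [7] of *width* $d$ has a state $H(t)\in\mathbb R^{n\times d}$ governed by

$$\ddot H=-L(t)HW-D(H)\odot\dot H+F(X,H),\qquad H(0)=X(0)W_H,\quad \dot H(0)=H(0)W_V. \tag{1}$$

Its output in $\mathbb R^{n\times c'}$ is obtained by applying an MLP to each row of $H(t)$. We use two model classes.

- A *plain model* is one layer with $D=0$, $W_V=0$ and the given edge weights. Its forcing and readout are ReLU networks with one hidden layer of unrestricted size, applied to each node with shared weights.
- A *general model* is a stack of layers whose widths sum to at most $d$. Dissipation, forcing and edge resistances may be arbitrary locally Lipschitz functions computed by message passing along the current edges. We require solutions to exist on $[0,T]$.

Nodes are *labelled* if node $v$ receives the input $(v,X_v(t))$, so that one constant positional feature is appended.

### 2.2 Causal Operators

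Information can only travel along edges that are present. For a node $v$ and $t\in I_k$, let $P_k$ be the connected component of $v$ in $G_k$. For $j<k$, let $P_j$ be the union of the components of $G_j$ that meet $P_{j+1}$. Thus $P_1\supseteq\dots\supseteq P_k$. The *past* of $(v,t)$ is

$$\mathcal P(v,t)=\bigcup_{j\le k}P_j\times[0,\min(t_j,t)],$$

and its *view* is the sequence of induced weighted graphs $(G_1[P_1],\dots,G_k[P_k])$. At $t=0$, the past is $\{(v,0)\}$ and the view is empty.

A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. Given moduli $\omega,\Omega$ and $R\ge0$, define the compact set

$$K_\omega=\{X\in C([0,T];\mathbb R^{n\times c}):\ |X(0)|\le R,\ |X(s)-X(t)|\le\omega(|s-t|)\ \text{for all } s,t\}.$$

Let $\mathcal F_\Omega$ consist of all maps $\Phi:\mathfrak G\times K_\omega\to C([0,T];\mathbb R^{n\times c'})$ such that

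$$|\Phi(G,X)_v(t)-\Phi(G',X')_v(t)|\le\Omega\Big(\max_{(u,s)\in\mathcal P(v,t)}|X_u(s)-X'_u(s)|\Big) \tag{2}$$

whenever $(v,t)$ has the same view in $G$ and $G'$. For labelled nodes, the optimal worst-case error is

$$E_d=\sup_{\Phi\in\mathcal F_\Omega}\ \inf_{\Psi}\ \sup_{G\in\mathfrak G,\ X\in K_\omega,\ t\in[0,T]}|\Phi(G,X)(t)-\Psi(G,X)(t)|.$$

We write $E_d^{\rm plain}$ or $E_d^{\rm gen}$ according to the class of width-$d$ models over which $\Psi$ ranges.

### 2.3 Spatio-Temporal Cuts

Choose $G\in\mathfrak G$, an index $k$ and a component $C$ of $G_k$, with associated sets $P_1\supseteq\dots\supseteq P_k=C$. A *cut* is a sequence $S=(S_1,\dots,S_k)$, not all empty, in which $S_j\subseteq P_j$ is a union of components of $G_j$. With $P_{k+1}=C$ and $S_{k+1}=\emptyset$, put

$$\operatorname{vol}S=\sum_{j\le k}|S_j|(t_j-t_{j-1}),\qquad \partial S=\{(u,j):\ j\le k,\ u\in(S_j\cap P_{j+1})\setminus S_{j+1}\}.$$

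The volume measures the amount of signal observed inside $S$. The boundary lists the node states that can carry this signal out of $S$ towards $C$. It is nonempty, since the last nonempty $S_j$ meets $P_{j+1}$. The *cut ratio* is

$$\kappa=\max_{G,k,C,S}\frac{\operatorname{vol}S}{|\partial S|}. \tag{3}$$

Clearly $\kappa\le nT$. The cut with $k=M$ and $S_j=P_j$ shows that $\kappa\ge T$.

## 3 Theoretical Analysis

We first determine the optimal error at each width, and then turn to universality.

### 3.1 The Width Law

Let $\nu=1$ if every snapshot of every graph in $\mathfrak G$ is connected, and $\nu=n$ otherwise. Put

$$\Delta=2c\nu+4c+3c'+15.$$

**Theorem 3.1 (Width law).** *For all moduli $\omega,\Omega$ and every $d>\Delta/2$,*

$$\frac12\,\Omega\!\left(\omega\!\left(\frac{c\kappa}{2d+\Delta}\right)\right)\ \le\ E_d^{\rm gen}\ \le\ E_d^{\rm plain}\ \le\ \frac12\,\Omega\!\left(\omega\!\left(\frac{c\kappa}{2d-\Delta}\right)\right). \tag{4}$$

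*In particular, if $\omega(r)=\Omega(r)=r$, the least width $d(\varepsilon)$ with $E_d\le\varepsilon$ satisfies, in either model class,*

$$\Big|d(\varepsilon)-\frac{c\kappa}{4\varepsilon}\Big|\le\frac\Delta2+1.$$

The proof is in Appendices C.1 and C.2. For the upper bound, every oscillator stores two numbers, the nodes of a component pool their memory through the Laplacian, and a linear code carries the data across changes of topology. For the lower bound, a topological argument limits what can cross a cut.

Thus depth, dissipation, graph-convolutional forcing and adaptive resistances together save at most $\Delta$ channels in the worst case. Moreover, $\kappa$ is a maximum over individual graphs. To leading order, serving the whole family therefore takes no more width than serving its hardest member.

### 3.2 Universality

Every compact set of inputs and every continuous causal target admit suitable moduli. Theorem 3.1 therefore gives the extension left open in [7].

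**Corollary 3.2 (Universality under arbitrary switching).** *Let $\Phi:\mathfrak G\times C([0,T];\mathbb R^{n\times c})\to C([0,T];\mathbb R^{n\times c'})$ be continuous. Suppose that $\Phi(G,X)_v(t)$ depends only on the view of $(v,t)$ and on the restriction of $X$ to $\mathcal P(v,t)$. Then, for every compact set $K$, plain models with labelled nodes approximate $\Phi$ uniformly on $\mathfrak G\times K$.*

On a fixed connected graph, this covers all continuous causal operators whose output at time $0$ is node-wise. The initial condition in (1) makes that restriction unavoidable.

In [7, Theorem 3.4], the inputs are only required not to be fixed by a nontrivial graph automorphism. This does not suffice. The Frucht graph is connected, 3-regular and has no nontrivial automorphism, so an input that is equal at all nodes meets the requirement. However, all nodes then follow the same trajectory, and the target $\Phi_v\equiv v$ cannot be approximated.

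The correct condition is a temporal form of colour refinement. For two instances $(G,X)$ and $(G',X')$, define partitions $\pi_t$ of the disjoint union $V\sqcup V'$ of their node sets. The partition $\pi_0$ groups nodes with equal initial inputs. For $t\in I_k$, let $\pi_t$ be the coarsest partition such that

1. $\pi_t$ refines $\pi_{t_{k-1}}$;
2. nodes in one class have equal inputs on $[0,t]$;
3. $L_k\oplus L'_k$ maps class-constant vectors to class-constant vectors.

It exists because the spaces of class-constant vectors are exactly the unital subalgebras of $\mathbb R^{V\sqcup V'}$, and the three conditions are preserved by intersecting subalgebras.

**Theorem 3.3 (Approximation without labels).** *Let $\mathcal K\subset\mathfrak G\times C([0,T];\mathbb R^{n\times c})$ be compact, and let $\Phi:\mathcal K\to C([0,T];\mathbb R^{n\times c'})$ be continuous. Then $\Phi$ is a uniform limit of plain models if and only if, for every two instances in $\mathcal K$ and every $t$, their target outputs at time $t$ are constant on the classes of $\pi_t$.*

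Both statements are proved in Appendix C.3.

## 4 Examples

We evaluate the width law in three cases, taking $\omega(r)=\Omega(r)=r$.

**Connected snapshots.** Every $S_j$ is $\emptyset$ or $V$, so $|\partial S|\ge n$ and $\kappa=T$. Hence $d(\varepsilon)=cT/(4\varepsilon)+O(c+c')$, whatever the size of the graph and the frequency of switching. Each output may nevertheless depend on all $n$ input histories.

**A single carrier.** Let $V=A\sqcup B\sqcup\{w\}$ with $|A|=|B|\ge2$. The components are $A\cup\{w\}$ and $B$ until time $T/2$, and $A$ and $B\cup\{w\}$ afterwards. For $C=B\cup\{w\}$, the cut $(A\cup\{w\},\emptyset)$ has a boundary of size one, and all other cuts have ratio at most $3T/2$. Thus $\kappa=(n+1)T/4$, and the required width grows linearly in $n$.

**Isolation.** Let $G_1$ be connected, and let the last snapshot $G_2$ have no edges. Then $\kappa=T+(n-1)t_1$, so every value between $T$ and $nT$ occurs.

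## 5 Conclusions

STORM remains universal when its topology changes arbitrarily, and one cut ratio determines the width it needs. In continuous time, and with unrestricted weights, a narrow connection costs no width as long as the graph stays connected. Additional width is needed only when node states must carry information through periods of disconnection. A natural next question is how the law changes when the weights or the number of integration steps are bounded.

## A Related Work

**Oscillatory networks.** The argument of [7] reduces STORM to the neural oscillators of [14]. The closest quantitative result we know is that of Huang et al. [9], which involves no graph. For a scalar Lipschitz input and $d$ oscillators, the memory term of their bound is the target's modulus evaluated at $O(T\log^2 d/d)$. For $n=1$, Theorem 3.1 removes the logarithms and gives the optimal constant with a matching lower bound. Unlike us, they also bound the sizes of the MLPs. We take the quadratic clock from [14] and the use of the initial input in the readout from [9].

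**Expressivity on graphs.** Universality with node identifiers, and lower bounds from communication across cuts, appear in [16, 17] for static graphs. Those lower bounds assume a finite alphabet. Temporal Weisfeiler–Leman tests for discrete architectures are studied in [4, 20], and [4] includes approximation theorems. Theorem 3.3 is a counterpart for equation (1), and its last step is the Stone–Weierstrass method of [3, 6].

**Tools.** The use of the Borsuk–Ulam theorem against continuous encoders follows [5]. The value $\frac12\omega(T/N)$ is familiar from the widths of scalar function classes [13]. That coding attains minimum cuts is due to [1], and our genericity argument is that of [12]. Haeupler, Kim and Médard [8] proved the optimality of such codes in changing networks with finite buffers. Lemma C.1 adapts this principle to real symbols and pooled memory. We also use register constructions [11], compositions of shears [10] and polynomial consensus filters [19]. Our contribution is the law (4), together with the proof that (1) can run the required computation with only additive overhead.

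## B Programming the External Force

We use throughout that ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets [15].

Let $x_v(t)\in\mathbb R^{c_0}$ be the full input of node $v$, including its label if it has one. A *program* gives each node registers $z_v\in\mathbb R^{2m}$, initially zero, with $m\ge1$. It is a finite list of instructions, executed by all nodes simultaneously, at nondecreasing times $\tau\in(0,T)\setminus\{t_1,\dots,t_M\}$:

- *Read:* $z_{v,r}\leftarrow x_{v,i}(\tau)$.
- *Assign:* $z_{v,r}\leftarrow g(z_v)$, where $g$ is continuous and common to all nodes.
- *Propagate:* $z_{\cdot,r}\leftarrow L(\tau)z_{\cdot,r}$.

A program *tracks* $\Phi$ with error $e$ at an admissible time $\tau$ if, after all instructions up to time $\tau$, the first $c'$ registers of every node $v$ are within $e$ of $\Phi_v(\tau)$, on every instance.

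### B.1 Executing Programs

**Lemma B.1.** *Let $\mathcal K\subset\mathfrak G\times C([0,T];\mathbb R^{n\times c_0})$ be compact and $\Phi:\mathcal K\to C([0,T];\mathbb R^{n\times c'})$ continuous. Suppose that $\Phi_v(0)$ is a function of $x_v(0)$ alone. For every $\eta>0$, all sufficiently small $\delta>0$ have the following property. If a program with $2m$ registers tracks $\Phi$ with error $e$ on a finite $\delta$-dense subset of $[0,T]$, then a plain model of width $m+c_0+c'+4$ approximates $\Phi$ on $\mathcal K$ with error at most $e+\eta$.*

*Proof.* We first let the forcing depend explicitly on time.

**Step 1: Channels.** Each node has:

- $m$ memory channels, the $j$-th with restoring force $-j^2h_j$;
- three work channels: a port $p$, an accumulator $a$ and a broadcast channel $b$;
- $c'$ output channels $o_i$;
- $c_0$ unforced channels that hold $x_v(0)$;
- a clock with $\ddot\theta=1$, so that $\theta=t^2/2$.

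All channels start at rest, and all but the copies of $x_v(0)$ start at zero. The matrix $W$ has one nonzero entry, so that the only graph coupling is the force $-(L(t)b)_v$ on $a_v$. A *control* is an additional node-wise force on the memory, work and output channels. It is a finite sum of terms $w(t)f(x_v,h_v)$, with $w\in C_c^\infty(0,T)$ and $f$ globally Lipschitz.

Put $\varphi_\alpha(t)=(\cos jt,\sin jt)$ if $\alpha$ is the $j$-th memory channel. For the port and the accumulator, which have frequency zero, put $\varphi_\alpha(t)=(1,t)$. Define coordinates $\zeta_\alpha\in\mathbb R^2$ by $h_\alpha=\varphi_\alpha\cdot\zeta_\alpha$ and $\dot h_\alpha=\dot\varphi_\alpha\cdot\zeta_\alpha$. Under an additional force $f$, variation of constants gives

$$\dot\zeta_\alpha=f\,\varphi_\alpha^\perp/w_\alpha, \tag{5}$$

where $(y_1,y_2)^\perp=(-y_2,y_1)$ and $w_\alpha\ne0$ is the constant Wronskian. The $2m$ memory coordinates are the registers. They stay constant when no control acts.

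**Step 2: Linear maps.** Suppose that $b$ rests at zero at all nodes. We claim that any map in $SL_{2m+4}(\mathbb R)$ can be applied exactly to the coordinates $\zeta$ of each node, within any time interval.

Let $\alpha,\beta$ have different frequencies, and apply the force $w(t)h_\beta$ to $\alpha$. By (5), this adds

$$w_\alpha^{-1}\Big(\int w\,\varphi_\alpha^\perp\varphi_\beta^\top\,dt\Big)\zeta_\beta$$

to $\zeta_\alpha$ and changes no other coordinate. For positive frequencies $i\ne j$, the four entries of $\varphi_\alpha^\perp\varphi_\beta^\top$ span the functions $\cos((i\pm j)t)$ and $\sin((i\pm j)t)$. For frequencies $0$ and $j$, they span $\cos jt$, $\sin jt$, $t\cos jt$ and $t\sin jt$. They are therefore linearly independent on every interval, so the integral can be any $2\times2$ matrix.

This gives every shear $I+\lambda E_{rs}$ between coordinates of different frequencies. For two coordinates of equal frequency, choose a coordinate $u$ of another frequency. The commutator of $I+\lambda E_{ru}$ and $I+E_{us}$ is $I+\lambda E_{rs}$. Shears generate the special linear group, which proves the claim.

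**Step 3: Instructions.** Call a state *clean* if $p,a,b$ rest at zero and the outputs are at rest. We implement each instruction in an arbitrary window around its time, contained in one snapshot interval. From a clean state, the control will end arbitrarily close to the prescribed clean state, uniformly over $\mathcal K$ and over bounded sets of states.

By Step 2, we can *load* a linear form $\lambda(z)$ into the port, so that $p\equiv\lambda(z)$, and later unload it. If $\zeta_a=(y,0)$, we can *commit* $y$ to register $r$ through the map

$$(z_r,\zeta_{a,1},\zeta_{a,2})\mapsto(\zeta_{a,1},-\epsilon z_r,\zeta_{a,2}/\epsilon).$$

This map has determinant one and leaves the accumulator within $O(\epsilon)$ of rest at zero.

*Assign.* Approximate $g$ by $\sum_i\gamma_i\operatorname{ReLU}(\lambda_i(z)+\beta_i)$. For each $i$ in turn, load $\lambda_i(z)$, apply the force $\ddot\psi\,\gamma_i\operatorname{ReLU}(p+\beta_i)$ to $a$, and unload. Here $\psi$ is a smooth step from $0$ to $1$, constant near the ends of its subinterval. The accumulator comes to rest at the required sum, which we commit.

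*Propagate.* Load $z_r$. Choose $\psi$ smooth and compactly supported in the next subinterval, with $\int\psi=0$ and $\int t\psi=1$. Apply the force $\ddot\psi\,p$ to $b$. Then $b_v=\psi z_{v,r}$, which returns to rest at zero. By (5), the accumulator ends with $\zeta_a=((Lz_{\cdot,r})_v,0)$. Unload and commit.

*Read.* Apply the force $\rho(t)x_{v,i}(t)$ to $a$, where $\rho$ is a smooth probability density concentrated near $\tau$. By (5) and the equicontinuity of the inputs, $\zeta_a$ is uniformly close to $x_{v,i}(\tau)(-\tau,1)$. Apply a map in $SL_2(\mathbb R)$ that sends $(-\tau,1)$ to $(1,0)$, and commit. The density is chosen after $\epsilon$.

We also need an instruction *Display*, $o_i\leftarrow z_i$. Load $z_i$, apply the force $(\ddot\rho/\rho)(o_i-p)$ to $o_i$, and unload. Here $\rho$ decreases smoothly from $1$ to $\epsilon>0$ and is constant near both ends. While this force acts, $o_i(t)-z_i=\rho(t)(o_i^{\rm old}-z_i)$. Hence $o_i$ stays between its old value and $z_i$. No other instruction forces an output channel.

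**Step 4: Composition.** The set $\Phi(\mathcal K)$ is equicontinuous. Take $\delta$ so small that its members vary by at most $\eta/4$ over intervals of length $3\delta$. Insert displays of the first $c'$ registers at every tracking time. Perturb the instruction times within their snapshot intervals to make them strictly increasing. This changes all register values by an arbitrarily small amount, uniformly on $\mathcal K$. Choose disjoint windows around these times, with every display window within $\delta/2$ of its tracking time.

The clean states prescribed by the program form a bounded set. Choose the controls from the last window to the first. Once the later controls are fixed, the remaining trajectory is a Lipschitz function of the current state, uniformly on $\mathcal K$. We can therefore make the effect of the current window's error on the entire remaining trajectory as small as we wish. Summing over the finitely many windows, each output stays arbitrarily close to its last displayed value, or, during a display, to the segment between two consecutive displayed values. Consequently we can arrange that

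$$|o_v(t)-\Phi_v(t)|\le e+\eta/2\qquad(2\delta\le t\le T).$$

The function $x_v(0)\mapsto\Phi_v(0)$ is continuous by compactness. Extend it to a continuous function $\phi$ on $\mathbb R^{c_0}$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,2\delta]$ and one on $[3\delta,\infty)$. The readout $(1-\chi(t))\phi(x_v(0))+\chi(t)o_v(t)$ then has error at most $e+\eta/2$ on $[0,T]$.

**Step 5: Networks.** Replace $t$ by $\sqrt{2\max(\theta,0)}$ in the controls and the readout. The controls vanish near $t=0$, so the resulting autonomous forcing is locally Lipschitz. All trajectories lie in a compact set. Approximate the forcing by a ReLU network on a compact neighbourhood of that set. By Grönwall's inequality, applied up to the first exit time, a sufficiently accurate approximation keeps the trajectories in this neighbourhood and arbitrarily close to the original ones. Approximating the continuous readout by a ReLU network completes the proof. ∎

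### B.2 Pooling the Memory of a Component

Assume now that nodes are labelled, and reserve four scratch registers. Let $\Gamma$ be the current weighted component of $v$, and let $Z_\Gamma$ collect the other registers of all its nodes. A *pooled assignment* performs $z_{v,r}\leftarrow g_{v,\Gamma}(Z_\Gamma)$, for arbitrary continuous functions $g_{v,\Gamma}$, and clears the scratch registers.

**Lemma B.2.** *Every pooled assignment is a locally uniform limit of finite sequences of ordinary instructions that use the same registers and the same time.*

*Proof.* Call the scratch registers $\gamma,w,w',\alpha$. Let $\Pi=\prod_\lambda(I-L/\lambda)$, where $L$ is the current Laplacian and $\lambda$ ranges over the nonzero eigenvalues of all snapshot Laplacians in $\mathfrak G$. Then $\Pi$ is the orthogonal projection onto $\ker L$, so it averages over each component. With the help of $w'$, ordinary instructions perform $w\leftarrow\Pi w$.

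We first let every node identify its component. Read the label into $\gamma$. For each pair $(i,j)\in V^2$, set $w$ to the indicator of node $j$, propagate it, multiply it by the indicator of node $i$, and apply $\Pi$. A node whose component has node set $C$ now holds $L_{ij}\mathbf 1[i\in C]/|C|$. Only finitely many pairs $(\gamma,w)$ can occur, so we may overwrite $\gamma$ with a continuous function that is injective on these pairs. In particular, the label stays available. After all pairs $(i,j)$, the value of $\gamma$ determines $(v,\Gamma)$. Since $\gamma$ takes finitely many values, continuous assignments can now distinguish cases according to $(v,\Gamma)$.

Approximate $g_{v,\Gamma}$ by a finite sum of terms $\mu\operatorname{ReLU}(\sum_{u\in C}\lambda_u(z_u)+\beta)$ with linear $\lambda_u$. Set $\alpha=0$, and process every term of every pair $(v,\Gamma)$ as follows. A node $u$ with component $\Gamma$ sets $w=|C|\lambda_u(z_u)$, and all other nodes set $w=0$. Apply $\Pi$. Node $v$, if its component is $\Gamma$, adds $\mu\operatorname{ReLU}(w+\beta)$ to $\alpha$. Finally, all nodes copy $\alpha$ to register $r$ and clear the scratch registers. ∎

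All these instructions are continuous in the registers, so the approximations can be composed on compact sets. Hence Lemma B.1 also holds for programs with pooled assignments.

## C Proofs of the Theoretical Statements

A *run* of a cut $S$ is a node $u$ together with a maximal interval of consecutive indices $j$ for which $u\in S_j$. We identify it with the union of the corresponding $I_j$. The lengths of the runs sum to $\operatorname{vol}S$. A run ends either at an element of $\partial S$ or, for a node $u\notin C$, at the last index $j$ with $u\in P_j$. Therefore

$$\#\text{runs}\le|\partial S|+|P_1\setminus C|\le\nu|\partial S|. \tag{6}$$

### C.1 Proof of the Upper Bound in Theorem 3.1

Put

$$\ell=\frac{c\kappa}{2d-\Delta},\qquad q=2d-\Delta+c\nu=\frac{c\kappa}{\ell}+c\nu.$$

The multiples of $\ell$ divide $[0,T]$ into *cells*, of which the last may be shorter. Each node produces one real *symbol* per feature and per cell of full length. If the right endpoint of the cell lies in $I_j$, the symbol *belongs to* the node's component in $G_j$.

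Each node has $q$ data registers. For a component $B$ of $G_j$, write $y_B\in\mathbb R^{q|B|}$ for the data of its nodes. At the beginning of $I_j$ we perform $y_B\leftarrow A_{j,B}y_B$. When a symbol $\sigma$ belonging to $B$ is produced, with value $\xi_\sigma$, we perform $y_B\leftarrow y_B+\xi_\sigma b_{j,B,\sigma}$. The matrices $A_{j,B}$ and vectors $b_{j,B,\sigma}$ depend only on the indices shown.

**Lemma C.1.** *The coefficients can be chosen so that, for every $G\in\mathfrak G$, every $k$ and every component $C$ of $G_k$, the linear map from the symbols belonging to components $B\subseteq P_j$, $j\le k$, to the value of $y_C$ at the end of $I_k$ is injective.*

*Proof.* Fix $(G,k,C)$, and let $N$ be the number of these symbols. No other symbol affects $y_C$. Form a flow network whose inner vertices are the pairs $(j,B)$, with $B\subseteq P_j$ a component of $G_j$. It has the following arcs:

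- for each symbol, an arc of capacity $1$ from the source to its component;
- for each $j<k$ and $u\in P_{j+1}$, an arc of capacity $q$ from the component of $u$ in $G_j$ to its component in $G_{j+1}$;
- for each $u\in C$, an arc of capacity $q$ from $(k,C)$ to the sink.

A source–sink cut whose source side contains the inner vertices $S$ has capacity $N-N(S)+q|\partial S|$, where $N(S)$ counts the symbols belonging to $S$. A run of length $\lambda$ contributes at most $c(\lambda/\ell+1)$ symbols. By (3) and (6),

$$N(S)\le(c\kappa/\ell+c\nu)|\partial S|=q|\partial S|.$$

The max-flow min-cut theorem thus gives an integral flow of value $N$. It decomposes into one path per symbol. Assign distinct data registers of $u$ to the at most $q$ paths that use a given arc of $u$. Choose coefficients in $\{0,1\}$ that copy every symbol along the registers of its path. For this choice, the matrix $Q$ of our linear map is injective.

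Hence $\det(Q^\top Q)$ is a nonzero polynomial in the coefficients. The product of these polynomials over the finitely many triples $(G,k,C)$ is also nonzero. Choose a point at which it does not vanish. ∎

**The program.** The cell endpoints and switching times divide $(0,T)$ into open *pieces*. In each piece, choose finitely many sample times that are $\delta$-dense in its closure. Besides its data, each node has:

- $c'$ output registers and four scratch registers;
- one register that encodes its view, of which there are finitely many;
- $2c$ registers for the maximum and minimum of its samples so far in the current cell, whose average we call the *midrange* $\mu_u\in\mathbb R^c$;
- if $\nu>1$, a table of $cn$ registers with one midrange for each node.

The total is at most $q+c\nu+2c+c'+5=2m$, where $m=d-c-c'-5$. At a sample time $\tau\in I_k$, the program does the following.

1. If $\tau$ is the first sample in $I_k$, each node $v$ updates its table and view. For every $u$, it copies the table entry from a member of its component whose previous past contains $u$ up to the latest time, if such a member exists. Its new view is determined by its current component and the previous views of the members. Then each component $B$ applies $A_{k,B}$.
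2. Each node reads its input and updates its maximum and minimum, restarting them in a new cell.
3. Each node enters $\mu_u$ in its table for every $u$ in its component.
4. If $\tau$ is the last sample in a cell of full length, the entries of the midranges are added to the data as the symbols of this cell.
5. Each node computes its output, as described below.

Table operations are omitted if $\nu=1$. Steps 1–4 consist of ordinary instructions and pooled assignments. Indeed, case distinctions on finitely many view codes extend continuously. Also, every square matrix is a product of matrices that differ from the identity in one row, so $A_{k,B}$ can be applied in place.

For $j<k$, the set $P_j$ of $v$ during $I_k$ is the union of the sets $P_j$ that the members of its component had during $I_{k-1}$. By induction, after Step 3 the table entry of $v$ for $u\in P_1$ is the value of $\mu_u$ at the last sample $s$ with $(u,s)\in\mathcal P(v,\tau)$. If $\nu=1$, this value is held by $u$ itself, which lies in the component of $v$.

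**Decoding.** Fix $v$, $\tau$ and a weighted component $\Gamma$. Consider the compact set of instances in $\mathfrak G\times K_\omega$ for which $v$ has component $\Gamma$ at time $\tau$. Let $\iota$ be the continuous map that sends such an instance to $Z_\Gamma$ after Step 4.

Suppose that $(G,X)$ and $(G',X')$ have the same image under $\iota$. Then they have the same view at $(v,\tau)$, and hence the same linear map in Lemma C.1. Applying that lemma with the symbols not yet produced set to zero, we see that all symbols produced in the past agree. The last midranges of all nodes in the past agree too.

Let $(u,s)\in\mathcal P(v,\tau)$. There is a sample $s'$ with $|s-s'|\le\delta$ and $(u,s')\in\mathcal P(v,\tau)$. Either the cell of $s'$ has produced its symbols at $u$ within the past, or it contains the last sample of $u$ in the past. In both cases, $X_u$ and $X'_u$ have the same midrange over a set of samples that includes $s'$ and lies in one cell. Both $X_u(s')$ and $X'_u(s')$ are within $\omega(\ell)/2$ of this midrange. Thus

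$$|X_u(s)-X'_u(s)|\le\omega(\ell)+2\omega(\delta).$$

Let $f$ be a coordinate of $\Phi_v(\tau)$, and put $e=\frac12\Omega(\omega(\ell)+2\omega(\delta))+\delta$. By (2), $f$ varies by less than $2e$ on each fibre of $\iota$. On the compact set of pairs of instances with $|f(\mathbf x)-f(\mathbf x')|\ge2e$, the distance $|\iota(\mathbf x)-\iota(\mathbf x')|$ is therefore bounded away from zero. Hence there is $\Lambda\ge0$ such that

$$|f(\mathbf x)-f(\mathbf x')|\le2e+\Lambda|\iota(\mathbf x)-\iota(\mathbf x')|$$

for all pairs. The Lipschitz function

$$g(Z)=e+\min_{\mathbf x}\big(f(\mathbf x)+\Lambda|Z-\iota(\mathbf x)|\big)$$

then satisfies $|g\circ\iota-f|\le e$. We use these functions as the pooled assignments of Step 5. The argument did not use the output registers, so we omit them from $\iota$ and compute the $c'$ coordinates one after another.

The program tracks $\Phi$ with error $e$ at all sample times. By (2), $\Phi$ is continuous and $\Phi_v(0)$ is a function of $(v,X_v(0))$. Lemma B.1, with $c_0=c+1$, gives a plain model of width $m+c+c'+5=d$ and error at most $e+\eta$. Letting $\delta$ and $\eta$ tend to zero proves the upper bound. ∎

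### C.2 Proof of the Lower Bound in Theorem 3.1

This argument holds for every $d\ge1$. Let $G,k,C,S$ attain the maximum in (3), and put

$$\ell=\frac{c\kappa}{2d+c\nu+1}\ \ge\ \frac{c\kappa}{2d+\Delta}.$$

We may assume that $\omega(\ell)>0$.

**Test inputs.** Consider a run $(\alpha,\alpha+\lambda]$ of a node $u$, and put $r=\lceil\lambda/\ell\rceil-1$. For each feature of $u$, place knots at $\alpha+(i-\frac12)\ell$ for $i=1,\dots,r$. By (6), the total number of knots over all runs and features satisfies

$$N\ge c\,(\operatorname{vol}S/\ell-\nu|\partial S|)=(2d+1)|\partial S|>2d|\partial S|.$$

For $\xi\in\mathbb R^N$ with $|\xi|=\omega(\ell)/2$, let $X^\xi$ take the values $\xi$ at the knots. On each run, it is zero at $\alpha$ and at $\alpha+r\ell$, and it is interpolated linearly between these points and the knots. It vanishes everywhere else.

Its entries are bounded by $\omega(\ell)/2$ and its slopes by $\omega(\ell)/\ell$. By concavity, $X^\xi\in K_\omega$. Since $r\ell<\lambda$ on every run, all test inputs vanish from some time $t^*\in(t_{k-1},t_k)$ onwards.

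**Two inputs with the same outputs.** Fix a general model and run it on $G$. The positions and velocities of a node, over all layers, form a vector of dimension at most $2d$. For each $(u,j)\in\partial S$, record this vector at time $\min(t_j,t^*)$. The record depends continuously on $\xi$ and has fewer than $N$ coordinates. The Borsuk–Ulam theorem states that every continuous map from the sphere $S^{N-1}$ to $\mathbb R^{N-1}$ identifies an antipodal pair. Hence some $X^\xi$ and $X^{-\xi}$ have equal records.

We show by induction on $j\le k$ that their trajectories agree on $P_j\setminus S_j$ throughout $I_j$. This set is a union of components of $G_j$, and both test inputs vanish on it during $I_j$. By uniqueness of solutions, it suffices to compare the states at time $t_{j-1}$. For $j=1$ they agree because $X^{\pm\xi}(0)=0$. For $j>1$, let $u\in P_j\setminus S_j$. Either $u\in S_{j-1}$, so that $(u,j-1)\in\partial S$ was recorded, or $u\in P_{j-1}\setminus S_{j-1}$ and the induction hypothesis applies.

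Now $S_k$ is either $\emptyset$ or $C$. In the first case, the states on $C$ agree at $t^*$ by the induction. In the second, they were recorded. The inputs agree after $t^*$, so the model's outputs on $C$ agree throughout $[t^*,t_k]$.

**A target that separates them.** Put $\psi(x)=\frac12\operatorname{sign}(x)\,\Omega(2|x|)$. Then $|\psi(x)-\psi(y)|\le\Omega(|x-y|)$. This follows from subadditivity when $x$ and $y$ have the same sign, and from concavity otherwise.

Let $\beta_1,\dots,\beta_N$ be continuous nonnegative bumps of height one with disjoint supports in $(t^*,t_k)$. Let $X[i]$ be the value of $X$ at the $i$-th knot. Fix $v\in C$. For every $G'\in\mathfrak G$ in which $v$ has the same view during $I_k$ as in $G$, define the first output of $v$ by

$$\Phi(G',X)_{v,1}(t)=\sum_{i=1}^N\beta_i(t)\,\psi(X[i]).$$

All other outputs are zero. For $t\in(t^*,t_k)$, every knot lies in $\mathcal P(v,t)$, so $\Phi\in\mathcal F_\Omega$. This target does not depend on the model.

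Choose $i$ with $|\xi_i|=\omega(\ell)/2$. At the peak of $\beta_i$, the targets for $X^\xi$ and $X^{-\xi}$ differ by $\Omega(\omega(\ell))$, while the model's outputs coincide. One of the two errors is at least $\frac12\Omega(\omega(\ell))$.

This proves the lower bound. The middle inequality in (4) holds because plain models are general models. Solving the two bounds for $d$ gives the estimate for $d(\varepsilon)$. ∎

### C.3 Proofs of Universality

*Proof of Corollary 3.2.* By the Arzelà–Ascoli theorem, and after passing to a concave majorant, $K\subseteq K_\omega$ for some $\omega$ and $R$. Since $K_\omega$ is compact, the maps $\Phi(G,\cdot)$ have a common concave modulus $\Omega$ on it.

Fix $(v,t)$. Freeze each node's input after its last time in $\mathcal P(v,t)$, and set the inputs of nodes outside the past to zero. This operation preserves $K_\omega$ and does not change $\Phi_v(t)$. After it, the uniform distance between two inputs equals their distance on the past. Hence (2) holds, and the upper bound in (4) tends to zero as $d\to\infty$. ∎

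*Proof of Theorem 3.3.* For necessity, run a plain model on the disjoint union of two instances. Its initial state is constant on the classes of $\pi_0$. Let $t\in I_k$. By induction, the state at $t_{k-1}$ is constant on the classes of $\pi_t$, and so are the inputs up to time $t$. The Laplacian and the node-wise forcing preserve the space of class-constant states. By uniqueness, the state and output at time $t$ are class-constant. This property passes to uniform limits.

For sufficiency, let $t>0$. Let $\mathcal A_t\subseteq C(\mathcal K\times V)$ consist of the functions that some program leaves in a register using only times before $t$. Programs can run side by side on disjoint registers, so $\mathcal A_t$ is a unital algebra. It increases with $t$ and contains the input values at all admissible times before $t$. For $t\in I_k$, it is closed under applying $L_k$.

Restrict $\mathcal A_t$ to two instances. By continuity of the inputs, the restricted algebra separates nodes whose inputs differ anywhere on $[0,t]$. By induction on $k$, its partition satisfies the three conditions that define $\pi_t$, and therefore refines $\pi_t$. The hypothesis now shows that each coordinate of $\Phi(t)$ agrees at any two points of $\mathcal K\times V$ that $\mathcal A_t$ does not separate. By the Stone–Weierstrass theorem, each coordinate lies in the uniform closure of $\mathcal A_t$.

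Choose such approximations at a finite $\delta$-dense set of admissible times. Run their programs side by side, and copy the results to the first $c'$ registers at these times. The hypothesis at $t=0$ says that $\Phi_v(0)$ is a function of $X_v(0)$. Lemma B.1 completes the proof. ∎

## D Limitations

Like the universality theorem of [7], our results concern the differential equation (1). They do not cover its discretization with one step per snapshot. We count state channels and do not bound the weights, the numerical precision or the sizes of the MLPs. In particular, our forcing network has a hidden layer, which the parametrization in the experiments of [7] does not. The family $\mathfrak G$ is finite, although its size does not enter the bounds. The width law assumes labelled nodes. Theorem 3.3 concerns node-wise forcing, and graph convolutions in the forcing may distinguish more unlabelled nodes.
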